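\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\A{{\mathcal A}}
\newcommand\BDO{{\rm BDO}}
\newcommand\ran{\operatorname{ran}}
\newcommand\spn{\operatorname{span}}
\newcommand\ve{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf The covariance matrices of mixing Gaussian sequences:\\
Helson--Sarason and Ibragimov--Solev theorems\\ without stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} We describe the covariance matrices $\Sigma$ of
all strongly mixing, and of all beta mixing, Gaussian sequences indexed by
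$\Z$. We assume neither stationarity nor that $\Sigma$ is bounded or
invertible. Strong mixing holds iff $\Sigma=B\Sigma_KB^T$, where $B$ is a
time-varying moving average of finite order with two inputs per time step, and
$\Sigma_K$ is given by an explicit series in a band-dominated matrix $K$ of
norm less than one. Beta mixing holds iff, in addition, $K$ can be chosen so
that its far upper corners tend to zero uniformly in the Frobenius norm. We give
an equivalent description by partial autocorrelations. In contrast to the
stationary case, one input per time step is not enough. For a strongly mixing
sequence whose inverse finite sections converge entrywise to a matrix
$\Sigma^{-1}$, we also determine exactly when $\Sigma^{-1}$ is mixing again.
\end{quote}

\section{Introduction}
Let $X=(X_n)_{n\in\Z}$ be a real centered Gaussian sequence, and let
$\Sigma=(\sigma_{ij})$, $\sigma_{ij}=EX_iX_j$, be its covariance matrix. Every
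symmetric matrix with positive semidefinite finite sections occurs in this way.
We ask which of these matrices belong to strongly mixing sequences and which to
beta mixing ones.

For nonzero stationary sequences the answers are classical (see
\cite[\S7]{Bradley}). By the theorem of Helson and Sarason
\cite{HelsonSarason,Sarason}, strong mixing holds iff there is a spectral
density of the form
\[
f\ =\ |P|^2\exp(u+\tilde v),
\]
where $P$ is a polynomial, $u$ and $v$ are continuous, and $\tilde v$ is the
conjugate function of $v$. By the theorem of Ibragimov and Solev
\cite{IbragSolev,IbragRoz}, beta mixing holds iff $f=|P|^2\exp\varphi$ with
$\varphi$ in the Sobolev space $W^{1/2,2}$. In both cases $f$ may have zeros
and may be unbounded. For rates of mixing and for stationary vector sequences
see \cite{PellerKhr,Peller,TreilVolberg}.

Bickel and Lindner \cite{BL} took up the nonstationary problem for matrices
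$\Sigma$ that are bounded and boundedly invertible on $\ell^2$. They showed that
such a sequence is regular if $\Sigma$ is {\sl band-dominated}, that is, a norm
limit of bounded banded matrices, and that it is beta mixing iff
$a_{ij}=\sigma_{ij}$ satisfies
\begin{equation}\tag{F}\label{F}
\sup_{m\in\Z}\ \sum_{i\le m}\ \sum_{j>m+p}a_{ij}^2\ \to\ 0
\qquad\text{as } p\to\infty .
\end{equation}
For general $\Sigma$ this condition is neither sufficient nor necessary. If
$\zeta$ and the $\xi_j$ are independent standard normal variables, then
$X_{2j}=\xi_j$, $X_{2j+1}=\xi_j+2^{-|j|}\zeta$ satisfies \eqref{F}, although
$\zeta$ can be read off from the remote past and from the remote future. The
density $f(e^{it})=\log(4/|1-e^{it}|)$ is of Ibragimov--Solev type, although its
covariances $\sigma_{ij}=1/(2|i-j|)$, $i\ne j$, violate \eqref{F}.

We show that both classical theorems have counterparts for arbitrary $\Sigma$.
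They take the form
\[
\Sigma\ =\ B\,\Sigma_K\,B^T .
\]
The matrix $\Sigma_K$ replaces $\exp(u+\tilde v)$. It is built by the series
\eqref{eq:w} below from an arbitrary band-dominated matrix $K$ with $\|K\|<1$.
The matrix $B$ replaces $P$. It is an arbitrary {\sl slanted band matrix} of some
order $p\ge0$, by which we mean that
\[
b_{nj}=0\qquad\text{unless}\qquad 2(n-p)-1\ \le\ j\ \le\ 2n .
\]
So $B$ is a moving average of order $p$ that receives two new inputs at each
time step. The two factors are free parameters, but they are not determined by
$\Sigma$. Vector sequences of fixed dimension are covered by listing their
coordinates one after the other.

\medskip
{\bf Outline of the Paper. } Section \ref{sec:sep} treats sequences whose past
and future are at a uniformly positive angle, and gives the counterpart of the
Helson--Szeg\H{o} theorem \cite{HelsonSzego}. In Section \ref{sec:div} we write
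every strongly mixing sequence as a slanted moving average of such a sequence.
Beyond the order of the average, all canonical correlations are preserved up to a
factor $6$. The description of strong mixing follows in Section
\ref{sec:strong} (Theorem \ref{th:strong}).

Section \ref{sec:inv} deals with a second question from \cite{BL}, whether
mixing survives inversion. If $X$ is strongly mixing and $\Sigma^{-1}$ exists
entrywise, then either the sequence with covariance $\Sigma^{-1}$ has maximal
correlation one at every lag, or it is strongly mixing and inherits beta mixing
and polynomial rates from $X$. In Section \ref{sec:beta} we describe beta mixing
(Theorem \ref{th:beta}). Condition \eqref{F} turns out to be the right one in
general, provided it is imposed on $K$, or on the partial autocorrelations of the
middle factor, the latter being bounded away from $\pm1$. Section
\ref{sec:square} shows that these descriptions become false if $B$ is required to
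be banded in the usual sense.

Several tools are borrowed. We use Arveson's distance formula \cite{Arveson}
where the stationary theory uses Nehari's theorem. Our matrix $U$ corresponds to
the unimodular symbol in the approach of Peller and Khrushchev \cite{PellerKhr},
and Proposition \ref{prop:inv} combines their comparison of a symbol and its
conjugate with the Neumann series argument of \cite{BL}. The proof of Theorem
\ref{th:sep} follows the Devinatz--Widom criterion for Toeplitz operators (see
\cite{Peller}, and \cite{LabXu} for finite subdiagonal algebras). Formula
\eqref{eq:w} is a triangular factorization in the sense of Gohberg and Krein
\cite{GohbergKrein}, and the use of Fej\'er means in Lemma \ref{lem:BDO} comes
from the theory of Sarason's algebra $H^\infty+C$. The main new step is the
construction in Section \ref{sec:div}, which takes the place of dividing $f$ by
$|P|^2$ and in general has to leave the linear span of $X$.

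\medskip
{\bf Notations. } All spaces are real. For an operator $A$ between Hilbert
spaces, $s_k(A)$ is its distance from the operators of rank less than $k$. Thus
$s_k(CAD)\le\|C\|s_k(A)\|D\|$, and $\sum_ks_k(A)^2$ is the squared Frobenius
norm. We write $P_M$ for the orthogonal projection onto a closed subspace $M$.
The {\sl canonical correlations} of $M$ and $N$ are the numbers $s_k(P_MP_N)$.
For nonzero $M$ and $N$, the projection of $M+N$ onto $M$ along $N$ is well
defined and bounded iff $r=\|P_MP_N\|<1$, and its norm is then $(1-r^2)^{-1/2}$.

We identify $X$ with any sequence of vectors in a Hilbert space whose Gram matrix
is $\Sigma$. Let $H$, $H_{\le m}$ and $H_{\ge n}$ be the closed spans of the
$X_j$ with $j\in\Z$, $j\le m$ and $j\ge n$, respectively. For $m<n$, let
$s_k^X(m,n)$ be the canonical correlations of $H_{\le m}$ and $H_{\ge n}$. For
$p\ge0$ put
\[
r_X(p):=\sup_m s_1^X(m,m+p+1),\qquad
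h_X(p):=\sup_m\Big(\sum_k s_k^X(m,m+p+1)^2\Big)^{1/2}.
\]
As in \cite{BL}, mixing is uniform in time: $X$ is {\sl strongly mixing} if the
joint law of $(X_i)_{i\le m}$ and $(X_j)_{j>m+p}$ approaches the product of its
marginals as $p\to\infty$, uniformly in $m$ and over measurable rectangles, and
{\sl beta mixing} if it does so in total variation, uniformly in $m$. We use the
standard facts
\begin{equation}\label{eq:mix}
X\text{ is strongly mixing}\iff r_X(p)\to0,\qquad
X\text{ is beta mixing}\iff h_X(p)\to0 .
\end{equation}
They follow from inequalities for a single pair of Gaussian subspaces and need no
assumption on $\Sigma$; see \cite{KolmRoz}, \cite[Ch.~IV]{IbragRoz} and the
Hellinger bounds in \cite[\S5.2]{BL}.

In $\ell^2=\ell^2(\Z)$, with basis $(e_j)$, let $P_m$ and $Q_n$ be the
projections onto the coordinates $\le m$ and $\ge n$. A matrix is {\sl banded} if
it has finitely many nonzero diagonals; it need not be bounded. $\BDO$ is the set
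of band-dominated matrices. We measure the upper corners of a matrix $A$ by
\[
c(A,p):=\sup_m\|P_mAQ_{m+p+1}\|,\qquad
c_2(A,p):=\sup_m\Big(\sum_{i\le m}\sum_{j>m+p}a_{ij}^2\Big)^{1/2},
\]
so that \eqref{F} says $c_2(A,p)\to0$. Inserting $I=P_{m+p}+Q_{m+p+1}$ between
two bounded matrices gives
\begin{equation}\label{eq:prod}
c(AA',p+q)\ \le\ c(A,p)\,\|A'\|+\|A\|\,c(A',q),
\end{equation}
and the same for $c_2$. A bounded matrix $V$ is lower triangular iff $c(V,0)=0$,
that is, iff it leaves every $\ran Q_n$ invariant. {\sl Arveson's formula}
\cite{Arveson} states that, for bounded $A$,
\begin{equation}\label{eq:arv}
c(A,0)\ =\ \min\{\|A-V\|:\ V\text{ bounded and lower triangular}\}.
\end{equation}
The real case follows from the complex one by taking real parts.

\section{Separated sequences come from contractions}\label{sec:sep}
We call a sequence $Y$ {\sl separated} if no $Y_j$ vanishes and $r_Y(0)<1$.
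Equivalently, the $Y_j$ are linearly independent and the truncations
\[
\Pi_m:\ \sum_j\gamma_jY_j\ \mapsto\ \sum_{j\le m}\gamma_jY_j
\]
are bounded uniformly in $m$. We first show how to recover such a sequence from
its pasts and futures.

\begin{lemma}\label{lem:nest}
Let $(M_m)$ be an increasing and $(N_m)$ a decreasing sequence of closed
subspaces of a Hilbert space, each with dense union. Suppose there are uniformly
bounded projections $\Pi_m$ with range $M_m$ and kernel $N_{m+1}$. Then
$Z_j:=M_j\cap N_j$ is the range of $\Pi_j-\Pi_{j-1}$, and
$\dim Z_j=\dim M_j/M_{j-1}$. The spaces $M_m$ and $N_m$ are the closed spans of
the $Z_j$ with $j\le m$ and $j\ge m$, respectively, and
$M_n\cap N_m=Z_m+\dots+Z_n$ for $m\le n$.
\end{lemma}
\begin{proof}
The inclusions give $\Pi_m\Pi_n=\Pi_{\min(m,n)}$. Hence $\Pi_n-\Pi_{m-1}$ is a
projection onto $M_n\cap N_m$, and $Z_j$ is a complement of $M_{j-1}$ in $M_j$.
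By density and uniform boundedness, $\Pi_m$ tends strongly to $I$ as $m\to\infty$
and to $0$ as $m\to-\infty$. So $x=\sum_j(\Pi_j-\Pi_{j-1})x$ for every $x$, and
the remaining assertions follow.
\end{proof}

\begin{lemma}\label{lem:model}
Let $S$ and $T$ be bounded invertible operators on $\ell^2$ with
$\ip{S^{-1}Tx}{x}\ge\delta\|x\|^2$ for some $\delta>0$ and all $x$. Then there is
a separated sequence $Y$ in $\ell^2$ whose pasts and futures are
$M_m=S\ran P_m$ and $N_n=T\ran Q_n$. It satisfies
$M_n\cap N_m=\spn(Y_m,\dots,Y_n)$ for $m\le n$, and for $m<n$
\begin{equation}\label{eq:ST}
\frac{s_k(P_mS^TTQ_n)}{\|S\|\,\|T\|}\ \le\ s_k^Y(m,n)\ \le\
\|S^{-1}\|\,\|T^{-1}\|\;s_k(P_mS^TTQ_n).
\end{equation}
\end{lemma}
\begin{proof}
Put $A=S^{-1}T$ and $Q=Q_{m+1}$. The compression $QAQ$ has an inverse on $\ran Q$
of norm at most $1/\delta$. So $A(QAQ)^{-1}Q$ is a projection of norm at most
$\|A\|/\delta$, with range $A\ran Q$ and kernel $\ran P_m$. After conjugation by
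$S$ we are in the situation of Lemma \ref{lem:nest}, with $\dim Z_j=1$. Let $Y_j$
span $Z_j$. With $M=M_m$ and $N=N_n$, the bounds follow from
\begin{align*}
P_mS^TTQ_n&=(SP_m)^T\,P_MP_N\,(TQ_n),\\
P_MP_N&=(S^{-1}P_M)^T\,(P_mS^TTQ_n)\,(T^{-1}P_N).\qedhere
\end{align*}
\end{proof}

Now let $K$ be any matrix with $\|K\|<1$, and define
\begin{equation}\label{eq:w}
w_j\ :=\ e_j+P_{j-1}K\sum_{l=0}^\infty(-Q_jK)^l e_j,\qquad
\Sigma_K\ :=\ \big(\ip{w_i}{w_j}\big)_{i,j\in\Z}.
\end{equation}
The sum lies in $\ran Q_j$, and $I+K$ maps it to $w_j$. So $w_j$ is the unique
vector in $(I+K)\ran Q_j$ with $Q_jw_j=e_j$. Hence $w=(w_j)$ is the sequence of
Lemma \ref{lem:model} for $S=I$ and $T=I+K$. It is separated, and
\begin{equation}\label{eq:sK}
\frac{s_k(P_mKQ_n)}{1+\|K\|}\ \le\ s_k^w(m,n)\ \le\
\frac{s_k(P_mKQ_n)}{1-\|K\|},\qquad m<n .
\end{equation}
For orientation, suppose that $I+K$ is a Laurent matrix with symbol
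$\exp(u+iv)$. Then $w_0$ is a Wiener--Hopf factor of this symbol, and the spectral
density of $\Sigma_K$ is a constant multiple of $\exp(u+\tilde v)$.

To go in the opposite direction we use innovations. Let $X$ be any sequence with
$r_X(p)<1$. A vector $x\in\bigcap_mH_{\le m}$ satisfies
$|\ip xy|\le r_X(p)\|x\|\|y\|$ for all $y$ in the dense set $\bigcup_nH_{\ge n}$,
so it vanishes. By symmetry,
\begin{equation}\label{eq:remote}
\bigcap_mH_{\le m}\ =\ \bigcap_nH_{\ge n}\ =\ \{0\}.
\end{equation}
Let $\phi_i$ be a unit vector spanning $H_{\le i}\ominus H_{\le i-1}$ and
$\psi_j$ a unit vector spanning $H_{\ge j}\ominus H_{\ge j+1}$. We take the zero
vector if the space in question is trivial. By \eqref{eq:remote},
\[
\Phi x:=(\ip{x}{\phi_i})_{i\in\Z},\qquad \Psi x:=(\ip{x}{\psi_{j+p}})_{j\in\Z}
\]
are isometries $H\to\ell^2$, with $P_m\Phi=\Phi P_{H_{\le m}}$ and
$Q_n\Psi=\Psi P_{H_{\ge n+p}}$. So $U:=\Phi\Psi^T$ satisfies
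\begin{equation}\label{eq:U}
U\Psi=\Phi,\qquad U^T\Phi=\Psi,\qquad
s_k(P_mUQ_n)=s_k^X(m,n+p)\quad(m<n).
\end{equation}
In particular $c(U,0)=r_X(p)$, and by \eqref{eq:arv} we can write
\begin{equation}\label{eq:UVG}
U=V+G,\qquad V\text{ lower triangular},\qquad \|G\|=r_X(p).
\end{equation}

\begin{theorem}\label{th:sep}
A sequence $Y$ is separated iff its covariance matrix equals $D\Sigma_KD$, where
$\|K\|<1$ and $D$ is diagonal with nonzero diagonal entries. The smallest possible
value of $\|K\|$ is $r_Y(0)$.
\end{theorem}
\begin{proof}
For $0\le r<1$ and any two vectors one has
\[
\|x-(1-r^2)y\|^2-r^2\|x\|^2\ =\ (1-r^2)\big(\|x-y\|^2-r^2\|y\|^2\big),
\]
so that
\begin{equation}\label{eq:disc}
\|x-y\|\le r\|y\|\quad\Longrightarrow\quad\|x-(1-r^2)y\|\le r\|x\| .
\end{equation}
Apply this with $r=\|K\|$, $y\in\ran Q_{m+1}$ and $x=(I+K)y$. Since $P_my=0$, we
get $\|P_mx\|\le\|K\|\|x\|$. Thus $r_w(0)\le\|K\|$, and the factors $D$ change no
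past or future.

Conversely, let $Y$ be separated, put $r=r_Y(0)$, and use \eqref{eq:UVG} with
$p=0$. No innovation vanishes, so $\Phi$, $\Psi$ and $U$ are unitary. From
$\|I-U^TV\|=r<1$ we see that $V$ is invertible and $\|V^{-1}\|\le1/(1-r)$.

We claim that $V^{-1}$ is lower triangular. Let $Q=Q_n$. The compression
\[
QU^TVQ\ =\ (QU^TQ)(QVQ)
\]
is invertible on $\ran Q$. The operator $QUQ$ represents the orthogonal projection
of $H_{\ge n}$ into $H_{\le n-1}^\perp$, which is bijective because $H$ is the
direct sum of $H_{\le n-1}$ and $H_{\ge n}$. So $QU^TQ$ is invertible, and hence
so is $QVQ$. This gives $V\ran Q=\ran Q$, as claimed. Now put
\begin{equation}\label{eq:K}
K\ :=\ (1-r^2)\,UV^{-1}-I .
\end{equation}
By \eqref{eq:disc} with $x=VU^Ty$ we have $\|K\|\le r$. Moreover
\[
\Phi H_{\le m}=\ran P_m,\qquad
\Phi H_{\ge n}=U\ran Q_n=(I+K)\ran Q_n .
\]
Therefore $\Phi Y_j$ is a nonzero multiple of $w_j$ for every $j$.
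\end{proof}

\section{All degeneracy lies in a slanted band factor}\label{sec:div}
A mixing sequence need not be separated, as $X_n=\xi_n-\xi_{n-1}$ shows. We remove
this degeneracy by recording each vector twice, once by its forward and once by
its backward innovations. Each copy is then used to correct the other.

\begin{theorem}\label{th:div}
Let $X$ be a Gaussian sequence with covariance matrix $\Sigma$, and let $p\ge0$.
Then $r_X(p)<1$ iff $\Sigma=B\Sigma_YB^T$, where $B$ is a slanted band matrix of
order $p$ and $\Sigma_Y$ is the covariance matrix of a separated sequence $Y$. In
that case one can choose $Y$ so that $r_Y(0)\le6\,r_X(p)$ and
\begin{equation}\label{eq:six}
s_k^X(m,n+p)\ \le\ s_k^Y(2m,2n-1)\ \le\ 6\,s_k^X(m,n+p)
\end{equation}
for all $m<n$ and $k\ge1$.
\end{theorem}
\begin{proof}
If $X=BY$, then $H_{\le m}$ lies in the closed span of $(Y_j)_{j\le2m}$, and
$H_{\ge n+p}$ lies in that of $(Y_j)_{j\ge2n-1}$. This proves the left inequality
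in \eqref{eq:six}, and with $n=m+1$ it gives $r_X(p)\le r_Y(0)$.

Now let $r:=r_X(p)<1$ and take $V,G$ from \eqref{eq:UVG}. Identify
$\ell^2\oplus\ell^2$ with $\ell^2$ by sending $e_i$ in the first summand to
$e_{2i}$ and $e_j$ in the second to $e_{2j-1}$. Then $P_m\oplus P_m$ becomes
$P_{2m}$, and $Q_n\oplus Q_n$ becomes $Q_{2n-1}$. Put
\[
T:=\begin{pmatrix}I&G\\0&I\end{pmatrix},\qquad S:=T^T,
\]
so that
\[
S^{-1}T=\begin{pmatrix}I&G\\-G^T&I-G^TG\end{pmatrix},\qquad
S^TT=\begin{pmatrix}I&2G\\0&I\end{pmatrix}.
\]
The off-diagonal blocks of $S^{-1}T$ cancel in its quadratic form, so Lemma
\ref{lem:model} applies with $\delta=1-r^2$. Let $Y$ be the resulting separated
sequence.

The map $Jx:=2^{-1/2}(\Phi x,\Psi x)$ is an isometry of $H$ into
$\ell^2\oplus\ell^2$. By \eqref{eq:U} and $U-G=V$,
\[
\sqrt2\,S^{-1}Jx=(\Phi x,\ V^T\Phi x),\qquad
\sqrt2\,T^{-1}Jx=(V\Psi x,\ \Psi x).
\]
For $x=X_n$ we have $\Phi x\in\ran P_n$ and $\Psi x\in\ran Q_{n-p}$. These spaces
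are invariant under $V^T$ and $V$, respectively. Therefore
\[
JX_n\ \in\ S\ran P_{2n}\ \cap\ T\ran Q_{2(n-p)-1}
\ =\ \spn\big(Y_{2(n-p)-1},\dots,Y_{2n}\big).
\]
This is the required factorization, since $(JX_n)$ has Gram matrix $\Sigma$.

It remains to estimate. From $\|a-Gb\|^2+\|b\|^2\le3(\|a\|^2+\|b\|^2)$ we get
$\|S^{-1}\|\|T^{-1}\|=\|T^{-1}\|^2\le3$. As $\|S^TT-I\|=2r$, inequality
\eqref{eq:ST} gives $r_Y(0)\le6r$. For $m<n$, the only nonzero block of
$P_{2m}S^TTQ_{2n-1}$ is $2P_mGQ_n=2P_mUQ_n$. So \eqref{eq:ST} and \eqref{eq:U}
yield the right inequality in \eqref{eq:six}.
\end{proof}

Canonical correlations increase with the subspaces. Hence \eqref{eq:six} implies
\begin{equation}\label{eq:transfer}
r_X(p+q)\le r_Y(2q),\qquad r_Y(2q+1)\le6\,r_X(p+q),\qquad q\ge0,
\end{equation}
and the same with $h$ in place of $r$. The first inequality holds whenever $X=BY$
with $B$ slanted of order $p$.

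\section{Strongly mixing sequences come from $\BDO$}\label{sec:strong}
Let $\A$ be the set of bounded matrices $A$ with $c(A,p)\to0$. By
\eqref{eq:prod}, it is a closed algebra that contains $\BDO$ and all bounded lower
triangular matrices. The results so far lead to a matrix $K\in\A$. The next lemma
moves it into $\BDO$.

\begin{lemma}\label{lem:BDO}
If $K\in\A$ and $\|K\|\le1/20$, then $\Sigma_K=\Sigma_{K'}$ for some $K'\in\BDO$
with $\|K'\|\le1/8$.
\end{lemma}
\begin{proof}
The Fej\'er mean $F_NA:=\big((1-|i-j|/N)_+\,a_{ij}\big)$ is an average of block
diagonal parts of $A$. So it is banded and $\|F_NA\|\le\|A\|$. Given $\delta>0$,
choose $p$ with $c(K,p)\le\delta$. Formula \eqref{eq:arv}, applied to $K$ times a
shift, gives a matrix $A$ with $c(A,p)=0$ and $\|K-A\|\le\delta$. Only $p$
diagonals contribute to the upper corners of $A-F_NA$, whence
$c(A-F_NA,0)\le p^2\|A\|/N$. It follows that $c(K-F_NK,0)\to0$ as $N\to\infty$.

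Let $\|K\|\le\ve$, where $0<\ve\le1/20$. Using \eqref{eq:arv} again, we can write
$K=C+L+R$, where $C=F_NK$ is banded, $L$ is lower triangular, and
\[
\|C\|\le\ve,\qquad\|R\|\le\ve^2,\qquad\|L\|\le3\ve .
\]
Then $I+K=(I+C)(I+K_1)(I+L)$ with $K_1\in\A$ and
\[
\|K_1\|\ =\ \|(I+C)^{-1}(R-CL)(I+L)^{-1}\|\ \le\
\frac{4\ve^2}{(1-\ve)(1-3\ve)}\ \le\ \frac\ve2 .
\]
Start with $\ve=1/20$ and repeat this step with $K_1,K_2,\dots$. The products of
the left and of the right factors converge in norm, and we obtain
$I+K=(I+K')(I+L')$. Here $K'\in\BDO$ with $\|K'\|\le e^{1/10}-1\le1/8$, and $L'$
is lower triangular with $\|L'\|\le e^{3/10}-1<1$. Thus $I+L'$ maps every
$\ran Q_j$ onto itself, and $(I+K)\ran Q_j=(I+K')\ran Q_j$. These spaces determine
the vectors $w_j$.
\end{proof}

\begin{theorem}\label{th:strong}
A Gaussian sequence $X$ is strongly mixing iff its covariance matrix has the form
\[
\Sigma\ =\ B\,\Sigma_K\,B^T
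\]
with a slanted band matrix $B$ and a matrix $K\in\BDO$ with $\|K\|<1$. In that case
one can choose $B$, of some order $p$, and $K$ so that
\begin{equation}\label{eq:corners}
\tfrac17\,s_k(P_{2m}KQ_{2n-1})\ \le\ s_k^X(m,n+p)\ \le\
2\,s_k(P_{2m}KQ_{2n-1})
\end{equation}
for all $m<n$ and $k\ge1$.
\end{theorem}
\begin{proof}
If $K\in\BDO$, then $c(K,q)\to0$. So $w$ is strongly mixing by \eqref{eq:sK}, and
so is $Bw$ by \eqref{eq:transfer}.

Conversely, choose $p$ with $r_X(p)\le1/120$, and take $Y$ from Theorem
\ref{th:div}. Then $r_Y(0)\le1/20$, and $Y$ is strongly mixing by
\eqref{eq:transfer}. Theorem \ref{th:sep} gives $\Sigma_Y=D\Sigma_KD$ with
$\|K\|\le1/20$, and $K\in\A$ by \eqref{eq:sK}. By Lemma \ref{lem:BDO} we may
replace $K$ by a band-dominated matrix of norm at most $1/8$. We absorb $D$ into
$B$. Then \eqref{eq:corners} follows from \eqref{eq:sK} and \eqref{eq:six}.
\end{proof}

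\section{When mixing is inverse closed}\label{sec:inv}
Suppose that no $X_j$ lies in the closed span of the others. Then there is a unique
{\sl dual sequence} $X^*$ in $H$ with $\ip{X_i}{X_j^*}=\delta_{ij}$. We denote its
covariance matrix by $\Sigma^{-1}$. Projecting $X^*_j$ onto
$\spn(X_{-N},\dots,X_N)$ shows that $\Sigma^{-1}$ is the entrywise limit of the
inverses of the finite sections of $\Sigma$. Conversely, if this limit exists then
so does $X^*$, because the diagonal entries of those inverses are the reciprocals
of the squared interpolation errors. If $\Sigma$ is bounded and invertible on
$\ell^2$, then $\Sigma^{-1}$ is the usual inverse. We write $H^*_{\le m}$ and
$H^*_{\ge n}$ for the pasts and futures of $X^*$.

\begin{lemma}\label{lem:dual}
If $X$ has a dual sequence and $r_X(p)<1$ for some $p$, then
\[
H^*_{\ge n+1}=H_{\le n}^\perp,\qquad H^*_{\le n}=H_{\ge n+1}^\perp,\qquad
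H_{\le n}\cap H_{\ge m}=\spn(X_m,\dots,X_n).
\]
\end{lemma}
\begin{proof}
The sum $H_{\le n}+H_{\ge n+p+1}$ is closed and stays closed when $p$ vectors are
added. So $H=H_{\le n}+H_{\ge n+1}$. Let $x=a+b$ be decomposed accordingly, and
suppose that $x$ is orthogonal to all $X_j^*$ with $j>n$. Then so is $b$. Since
$H_{\ge j}=\R X_j+H_{\ge j+1}$, induction gives $b\in H_{\ge j}$ for all $j$, and
$b=0$ by \eqref{eq:remote}. This proves the first identity, and the second is
symmetric. If $x\in H_{\le n}\cap H_{\ge m}$, then
$x-\sum_{j=m}^n\ip{x}{X_j^*}X_j$ is orthogonal to every $X_j^*$. So it lies in every
past and vanishes.
\end{proof}

As before, we begin with separated sequences.

\begin{proposition}\label{prop:inv}
Let $Y$ be separated and $r=r_Y(0)$. Then $Y$ has a dual sequence $Y^*$, with
$r_{Y^*}(0)=r$ and $Y^{**}=Y$, and
\begin{equation}\label{eq:neumann}
r_{Y^*}(q)\ \le\ 4\sum_{j=1}^\infty j\,r^{j-1}\,r_Y(\lfloor q/j\rfloor),
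\qquad q\ge0 .
\end{equation}
The same inequality holds with $h_{Y^*}$ and $h_Y$ in place of the functions
$r_{Y^*}$ and $r_Y$. Consequently each of the following holds for $Y^*$ iff it holds
for $Y$: strong mixing, beta mixing, and, for given $a>0$, the bounds
$r(q)=O(q^{-a})$ and $h(q)=O(q^{-a})$.
\end{proposition}
\begin{proof}
The dual is defined by $(\Pi_j-\Pi_{j-1})x=\ip{x}{Y_j^*}Y_j$. By Lemma
\ref{lem:dual}, $H^*_{\le m}$ and $H^*_{\ge m+1}$ are the range and the kernel of
$\Pi_m^T$. So $Y^*$ spans $H$, its dual is $Y$, and $r_{Y^*}(0)=r$.

Use the notation from the proof of Theorem \ref{th:sep}. By Lemma \ref{lem:dual},
$\Psi H^*_{\le m}=\ran P_m$ and $\Phi H^*_{\ge n}=\ran Q_n$. Hence
$s_k^{Y^*}(m,n)=s_k(P_mU^TQ_n)$. By \eqref{eq:K},
\[
I+K=(1-r^2)UV^{-1},\qquad U^T=U^{-1}=(1-r^2)V^{-1}(I+K)^{-1}.
\]
The matrix $(1-r^2)V^{-1}$ is lower triangular and has norm at most $2$. So
\eqref{eq:prod} gives
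\[
c(K,q)\le2\,r_Y(q),\qquad r_{Y^*}(q)=c(U^T,q)\le2\sum_{j\ge1}c(K^j,q),
\]
and also $c(K^j,q)\le j\,r^{j-1}c(K,\lfloor q/j\rfloor)$. This proves
\eqref{eq:neumann}. The argument for $h$ is the same, with $c_2$.

If $h_Y(q)$ is finite for some $q$, then so is $h_Y(0)$. Indeed the corners of $U$
in question differ by $q$ columns, so that $h_Y(0)^2\le h_Y(q)^2+q$. The
consequences now follow from dominated convergence, from
$1+\lfloor q/j\rfloor\ge q/j$, and from $Y^{**}=Y$.
\end{proof}

\begin{theorem}\label{th:inv}
Let $X$ be strongly mixing and have a dual sequence $X^*$. The following are
equivalent.
\begin{itemize}
\item[(a)] $X^*$ is strongly mixing.
\item[(b)] $r_{X^*}(p)<1$ for some $p$.
\item[(c)] $X=BY$, where $Y$ is separated and $B$ is a banded matrix with a banded
inverse.
\end{itemize}
Under these conditions $X^*$ is beta mixing iff $X$ is, and for each $a>0$ either
bound $r(q)=O(q^{-a})$ or $h(q)=O(q^{-a})$ holds for $X^*$ iff it holds for $X$. The
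conditions are satisfied whenever $\sup_j\sigma_{jj}(\Sigma^{-1})_{jj}<\infty$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If (c) holds, then $Y=B^{-1}X$, $Y^*=B^TX^*$ and
$X^*=(B^{-1})^TY^*$. Applying a banded matrix to a sequence changes the lag in a
bound for $r$ or $h$ only by a constant. So Proposition \ref{prop:inv} gives (a) and
the statements about beta mixing and rates.

Suppose that (b) holds. Choose $\theta<1$ and $p\ge1$ with
\[
r_{X^*}(p)\le\theta,\qquad r_X(p)\le\ve:=(1-\theta^2)/4 .
\]
Fix $n$. Let $P$ and $Q$ be the orthogonal projections of $H$ onto $H_{\le n}$ and
$H_{\ge n-p+1}$, and put $P^\perp=I-P$. By Lemma \ref{lem:dual},
$\|(I-Q)P^\perp\|\le\theta$. Hence $\ip{Qz}{z}\ge4\ve\|z\|^2$ for
$z\in\ran P^\perp$.

For $y\in H_{\ge n+p+1}$ we have $\|Py\|\le\ve\|y\|$, and so
$\|y\|\le2\|P^\perp y\|$. Thus every $z\in\ran P^\perp$ is uniquely of the form
$P^\perp y+d$, with $y\in H_{\ge n+p+1}$ and $d\in\ran P^\perp$ orthogonal to
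$P^\perp H_{\ge n+p+1}$. Define $\Theta z:=y+Qd$. Then $\Theta z-Qz=QPy$ has norm at
most $2\ve\|z\|$, whence
\[
\|\Theta\|\le2,\qquad \ip{\Theta z}{z}\ge2\ve\|z\|^2 .
\]
So $P^\perp\Theta$ is invertible on $\ran P^\perp$, and
$\Theta(P^\perp\Theta)^{-1}P^\perp$ is a projection of norm at most $1/\ve$. Its
kernel is $H_{\le n}$, and its range $N(n):=\ran\Theta$ satisfies
\[
H_{\ge n+p+1}\ \subset\ N(n)\ \subset\ H_{\ge n-p+1}.
\]
By these inclusions, Lemma \ref{lem:nest} applies to $M_k=H_{\le2pk}$ and
$N_{k+1}=N(2pk)$. Each $Z_k$ has dimension $2p$. Let $Y_j$, $2p(k-1)<j\le2pk$, be an
orthonormal basis of it. Every truncation of $Y$ is $\Pi_{k-1}$ plus a contraction
times $\Pi_k-\Pi_{k-1}$, with the projections of that lemma, so $Y$ is separated.
By Lemma \ref{lem:dual}, $Z_k$ lies in the span of the $X_i$ with
$2pk-3p<i\le2pk$. On the other hand, $X_i\in M_k\cap N_{k-1}=Z_{k-1}+Z_k$ for
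$2p(k-1)<i\le2pk$. Thus $X=BY$ and $Y=CX$ with banded $B$ and $C$, and $BC=CB=I$ by
linear independence. This is (c).

Finally, suppose that $\|X_j\|\|X_j^*\|\le C_0$ for all $j$, and let $r_X(p)<1$. Each
term of a finite sum $x=\sum\gamma_jX_j$ has norm at most $C_0\|x\|$. Deleting the
terms with $m<j\le m+p$, we get
\[
\Big\|\sum_{j\le m}\gamma_jX_j\Big\|\ \le\ (1-r_X(p)^2)^{-1/2}(1+pC_0)\,\|x\| .
\]
So $X$ is separated, and (c) holds with $B=I$.
\end{proof}

\begin{example}
Condition (b) can fail. Let $X$ consist of independent blocks
$\xi_1,\ \xi_2-\xi_1,\ \dots,\ \xi_L-\xi_{L-1}$ of unbounded lengths $L$, with
independent standard normal $\xi_j$. Then $r_X(1)=0$. The dual of a block is the
random walk $X_j^*=\xi_j+\dots+\xi_L$, so $r_{X^*}(p)=1$ for all $p$.
\end{example}

\begin{remark}
In particular, beta mixing is preserved under inversion for all bounded and
boundedly invertible $\Sigma$. In \cite[\S5.2]{BL} this is asserted for those
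$\Sigma$ that are banded up to a matrix of finite Frobenius norm. That smaller class
is not itself closed under inversion, as a tridiagonal Laurent matrix shows, but the
conclusion about beta mixing stands.
\end{remark}

\section{Beta mixing and partial autocorrelations}\label{sec:beta}
Let $Y$ be linearly independent. For $i<j$, the {\sl partial autocorrelation}
$\alpha_{ij}$ is the correlation of $Y_i$ and $Y_j$ given the variables between them.
We put $\alpha_{ij}=0$ for $i\ge j$. We need two known facts
\cite{Constantinescu,Joe}. First, every family $(\alpha_{ij})_{i<j}$ in $(-1,1)$
belongs to exactly one correlation matrix $R_\alpha$ with positive definite finite
sections. Second, the determinant $\Delta(a,b)$ of the section of $R_\alpha$ with
indices $a,\dots,b$ is
\begin{equation}\label{eq:det}
\Delta(a,b)\ =\ \prod_{a\le i<j\le b}(1-\alpha_{ij}^2).
\end{equation}

\begin{proposition}\label{prop:pacf}
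A linearly independent sequence $Y$ is separated and beta mixing iff
$\sup|\alpha_{ij}|<1$ and $\alpha$ satisfies \eqref{F}. In that case, for each $a>0$,
$h_Y(q)=O(q^{-a})$ iff $c_2(\alpha,q)=O(q^{-a})$.
\end{proposition}
\begin{proof}
For $m<n$ let $W$ be the span of the $Y_j$ with $m<j<n$. Let $t_k(m,n)$ be the
canonical correlations of
\[
M:=H_{\le n-1}\ominus W\qquad\text{and}\qquad N:=H_{\ge m+1}\ominus W .
\]
For two finite random vectors with nonsingular joint covariance and canonical
correlations $t_k$, the product $\prod(1-t_k^2)$ is the determinant of the joint
covariance divided by the two marginal determinants. Apply this to the residuals of
$(Y_a,\dots,Y_m)$ and $(Y_n,\dots,Y_b)$ after projection onto $W$. By the Schur
complement formula and \eqref{eq:det}, the product equals
\[
\frac{\Delta(a,b)\,\Delta(m+1,n-1)}{\Delta(a,n-1)\,\Delta(m+1,b)}
\ =\ \prod_{i=a}^m\prod_{j=n}^b(1-\alpha_{ij}^2).
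\]
As $a\to-\infty$ and $b\to\infty$, these canonical correlations increase to
$t_k(m,n)$. By monotone convergence,
\begin{equation}\label{eq:info}
-\sum_k\log\big(1-t_k(m,n)^2\big)\ =\
-\sum_{i\le m}\sum_{j\ge n}\log(1-\alpha_{ij}^2).
\end{equation}

Suppose that $\sup|\alpha_{ij}|<1$ and that \eqref{F} holds. Then
$c_2(\alpha,0)^2\le2c_2(\alpha,q)^2+q^2$ is finite for large $q$. So for $n=m+1$ the
right side of \eqref{eq:info} is bounded in $m$. Since
$t_1(m,m+1)=s_1^Y(m,m+1)$, the sequence $Y$ is separated. We may therefore assume in
both directions that $r:=r_Y(0)<1$.

Then $H\ominus W$ is the direct sum of $M$ and $N$. By Lemma \ref{lem:dual}, their
orthogonal complements in this space are $M^\perp=H^*_{\ge n}$ and
$N^\perp=H^*_{\le m}$. Write $N$ as the graph of a bounded operator
$L:M^\perp\to M$, so that $N^\perp$ is the graph of $-L^T$. Up to isometries, the
projection of $N$ into $M$ is $L(I+L^TL)^{-1/2}$, and that of $N^\perp$ into
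$M^\perp$ is $-L^T(I+LL^T)^{-1/2}$. The second operator is minus the transpose of the
first. Hence
\[
t_k(m,n)\ =\ s_k^{Y^*}(m,n)\ \le\ r,
\]
and in particular $|\alpha_{mn}|\le t_1(m,n)\le r$. For $0\le x\le r^2$ we have
$x\le-\log(1-x)\le x/(1-r^2)$, so \eqref{eq:info} gives
\[
(1-r^2)\,c_2(\alpha,q)^2\ \le\ h_{Y^*}(q)^2\ \le\ \frac{c_2(\alpha,q)^2}{1-r^2}.
\]
Proposition \ref{prop:inv} completes the proof.
\end{proof}

\begin{theorem}\label{th:beta}
For a Gaussian sequence $X$ with covariance matrix $\Sigma$, the following are
equivalent.
\begin{itemize}
\item[(a)] $X$ is beta mixing.
\item[(b)] $\Sigma=B\Sigma_KB^T$, where $B$ is a slanted band matrix, $K\in\BDO$,
$\|K\|<1$, and $K$ satisfies \eqref{F}.
\item[(c)] $\Sigma=BR_\alpha B^T$, where $B$ is a slanted band matrix,
$\sup|\alpha_{ij}|<1$, and $\alpha$ satisfies \eqref{F}.
\end{itemize}
For each $a>0$ the equivalence remains true if one adds $h_X(q)=O(q^{-a})$ to (a),
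$c_2(K,q)=O(q^{-a})$ to (b), and $c_2(\alpha,q)=O(q^{-a})$ to (c).
\end{theorem}
\begin{proof}
A beta mixing sequence is strongly mixing. The factorization in Theorem
\ref{th:strong} then satisfies $c_2(K,2q+1)\le7h_X(p+q)$ by \eqref{eq:corners}, so
(a) implies (b). Under (b), the sequence $w$ is separated, and it is beta mixing by
\eqref{eq:sK}. Apply Proposition \ref{prop:pacf} to $w$ and absorb the standard
deviations into $B$ to get (c). Finally, (c) implies (a) by Proposition
\ref{prop:pacf} and \eqref{eq:transfer}. Each step preserves the rate $O(q^{-a})$.
\end{proof}

\begin{remark}
If $|\alpha_{ij}|\le a_{j-i}<1$ and $\sum_nna_n^2<\infty$, then $R_\alpha$ is beta
mixing, however irregularly the $\alpha_{ij}$ vary with time. For stationary
sequences, $\sum_nn\alpha_{0n}^2<\infty$ says that there is a spectral density with
$\log f\in W^{1/2,2}$, by the theorems of Ibragimov and Golinskii--Ibragimov (see
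\cite[Ch.~6]{Simon}). So $R_\alpha$ takes the place of the factor $\exp\varphi$ in
the Ibragimov--Solev theorem.
\end{remark}

\section{An ordinary band factor is not enough}\label{sec:square}
In the stationary theorems the polynomial $P$ acts as a banded matrix, with one input
per time step. We finish by showing that the word ``slanted'' cannot be dropped from
Theorems \ref{th:strong} and \ref{th:beta}.

\begin{theorem}\label{th:square}
There is a linearly independent, beta mixing Gaussian sequence whose covariance matrix
is bounded on $\ell^2$ and is not of the form $B\Sigma_YB^T$ with $B$ banded and $Y$
separated and strongly mixing.
\end{theorem}
\begin{proof}
a) {\sl The sequence.} Let $L\ge q\ge3$ be integers with $L$ even. Take unit vectors
$x,y,v$ with
\[
\ip xy=0,\qquad \ip xv=\ip yv=1/q .
\]
Their Gram matrix is at least $\frac12I$. Let $\zeta_1,\dots,\zeta_{L-1}$ be
orthonormal and orthogonal to $x,y,v$, and put $\zeta_0=0$ and $\zeta_L=v/L$. The $L$
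differences $\zeta_j-\zeta_{j-1}$ form the {\sl core}; their sum is $v/L$. A
{\sl filler} is a unit vector orthogonal to all other members of the sequence. A
$(q,L)$-block is the string
\[
q\text{ fillers},\quad x,\quad q\text{ fillers},\quad\text{the core},\quad
q\text{ fillers},\quad y,\quad L\text{ fillers}.
\]
Let $X$ consist of fillers at negative times, followed by mutually orthogonal blocks,
with $q$ consecutive $(q,L)$-blocks for every admissible pair. Then $X$ is linearly
independent and $\Sigma$ is bounded.

Consider a past and a future with a gap of $p\ge1$ variables. Only a block that meets
both contributes to their canonical correlations, and there is at most one. Its length
is at most $6L$, so $p\le6L$. Fillers can be ignored. If one side contains the whole
core, then the other contains at most $x$ or $y$, and it does so only if $p\le q$. In
that case there is one canonical correlation, of size at most $\sqrt2/q\le\sqrt2/p$.
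Otherwise, for some $0\le i<L$, the two sides lie in
\[
\spn(x,\zeta_1,\dots,\zeta_i)\qquad\text{and}\qquad
\spn\big(y,\ \zeta_j-v/L:\ i<j<L\big).
\]
Among the orthonormal vectors on the left only $x$ is correlated with the space on the
right, and its correlation is at most $L^{-1/2}\le(6/p)^{1/2}$. Hence $h_X(p)\to0$.

b) {\sl A test vector.} Suppose that $X=BY$ with $B$ and $Y$ as in the statement. After
a shift of indices, $X_i\in\spn(Y_{i-d},\dots,Y_i)$ for some $d\ge1$. Let $C$ bound the
norms of all truncations $\Pi_m$ of $Y$ and of all $I-\Pi_m$. Let $q\ge3d$, and take
$d+1$ consecutive $(q,L)$-blocks, occupying the times $a,\dots,b$. If the core of the
$k$th block occupies $n_k+1,\dots,n_k+L$, then its vector $v_k$ is a combination of the
$Y_j$ with $n_k-d<j\le n_k+L$. Put
\[
u_k\ :=\ \Pi_{n_k+L/2}\,v_k .
\]
The span of $X_a,\dots,X_b$ has codimension $d$ in the span of $Y_{a-d},\dots,Y_b$. So
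there are numbers $\lambda_k$ and $\gamma_i$ with
\[
z\ :=\ \sum_{k=1}^{d+1}\lambda_ku_k\ =\ \sum_{i=a}^b\gamma_iX_i,
\qquad \max_k|\lambda_k|=1 .
\]
We have $\|z\|\le(d+1)C$. After a change of sign, fix $k$ with $\lambda_k=1$. Let $x,y$
belong to this block, and let $\gamma_x,\gamma_y$ be their coefficients in $z$.

The vector $x-y$ is orthogonal to all $X_i$ other than $x$ and $y$, so
$\ip{z}{x-y}=\gamma_x-\gamma_y$. On the other hand,
$\ip{u_k}{x}=1/q-\ip{v_k-u_k}{x}$. In each of the pairs $(v_k-u_k,x)$, $(u_k,y)$ and,
for $l\ne k$, $(u_l,x)$ and $(u_l,y)$, the $Y$-expansions of the two vectors are
separated by a gap of at least $L/2$. Therefore
\begin{equation}\label{eq:large}
|\gamma_x-\gamma_y-1/q|\ \le\ 2(d+1)\,C\,r_Y(L/2).
\end{equation}

c) {\sl Its coefficients are exponentially small.} Let $i_0$ be the position of $x$ or
of $y$. The $X_i$ with $|i-i_0|\le q$ are orthonormal, and $z$ involves no $Y_j$ with
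$|j-i_0|\le q-d$. For $m$ in the latter range put
\[
g_m\ :=\ \Pi_mz-\sum_{i\le m}\gamma_iX_i\ =\ \Pi_m\sum_{i>m}\gamma_iX_i
\ \in\ \spn(Y_{m-d+1},\dots,Y_m).
\]
Since $\Pi_mz$ does not depend on $m$ there, we have
\[
\|g_m-g_{m'}\|^2\ =\ \sum_{m<i\le m'}\gamma_i^2\qquad(m<m').
\]
Applying $\Pi_m$ and $I-\Pi_m$ to $g_m-g_{m+d}$ shows that $\|g_m\|$ and $\|g_{m+d}\|$
are at most $C\|g_m-g_{m+d}\|$. Let $\Gamma_l$ be the sum of the $\gamma_i^2$ over
$i_0-ld<i\le i_0+ld$. For $1\le l\le q/d-2$ we obtain
\[
\Gamma_l\ \le\ 2\|g_{i_0-ld}\|^2+2\|g_{i_0+ld}\|^2\ \le\
2C^2(\Gamma_{l+1}-\Gamma_l).
\]
So $\Gamma_l\le\kappa\,\Gamma_{l+1}$ with $\kappa=2C^2/(1+2C^2)<1$. All these sums are
at most $2\|z\|^2$, by the orthogonality of the fillers and the bound on the Gram matrix
of $x,y,v$. Since $\gamma_{i_0}^2\le\Gamma_1$, it follows that
\[
\gamma_x^2,\ \gamma_y^2\ \le\ 2(d+1)^2C^2\,\kappa^{\,q/d-3},
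\]
whatever the value of $L$. Choose $q$ so large that this forces
$|\gamma_x-\gamma_y|\le1/(2q)$, and then let $L\to\infty$. As $r_Y(L/2)\to0$, this
contradicts \eqref{eq:large}.
\end{proof}

\end{document}
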